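\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\trans}{\mathsf{T}}
\newcommand{\mc}{\mathcal}
\newcommand{\Gs}{\mathsf{N}}
\newcommand{\Img}{\operatorname{Im}}
\newcommand{\Null}{\operatorname{Null}}
\newcommand{\Rank}{\operatorname{Rank}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Gr}{\operatorname{Gr}}

\begin{document}
\begin{frontmatter}
\title{{\bf On the Price of a Monotone Security vs Privacy Trade-off\\ in Interconnected Dynamical Systems}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a subsystem that detects local attacks with the help of measurements that its neighbors project and perturb for privacy. Katewa, Anguluri and Pasqualetti found that the chi-squared detector catches some attacks more often when a neighbor becomes more private, and asked whether other detectors do the same. We answer this question for all detectors in their linear Gaussian model, under two rank conditions and with one neighbor varying its mechanism. Call a detector monotone if more privacy never helps it against any attack, and measure performance by the worst-case detection probability at each signal to noise ratio. In the high-privacy limit and for almost every shared subspace, a monotone detector performs no better than a blind test, which receives noise in place of the withheld measurements and is not told which measurements are genuine. Conversely, every blind test is matched in this limit by a monotone detector. This determines the best monotone performance exactly. A detector that keeps the chi-squared performance on a non-null set of subspaces must therefore be helped by privacy, by an amount that approaches one minus the false alarm probability as the fraction of usable measurements tends to zero. We also bound the performance at each fixed noise level and on smaller sets of subspaces.
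\end{abstract}
\end{frontmatter}

\section{Introduction}
Large infrastructures are run by several operators, each responsible for one of a number of coupled subsystems. An operator who notices an unexpected input cannot tell from local data whether it is an attack or the influence of a neighbor. Measurements from the neighbors resolve the ambiguity. Since these measurements are confidential, a neighbor releases only some combinations of them and adds noise. A negotiation over how much to release normally presumes that releasing more cannot make the recipient less secure.

Katewa, Anguluri and Pasqualetti \cite{KAP} showed that this presumption fails for the chi-squared ($\chi^2$) detector. Withholding measurements lowers the signal to noise ratio (SNR), but it also lowers the number of degrees of freedom, and for some attacks the second effect is the stronger one. We call this a \emph{reversal}. It is attributed in \cite{KAP} to the suboptimality of the test, and it is left open whether other tests, or other schemes such as unknown-input observers, also exhibit it. In this paper we show how to eliminate reversals, and we determine how much detection performance any scheme must give up to do so.

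\noindent\textbf{Related Work:} The role of the degrees of freedom in attack detection appears in \cite{KAP,AKP}. The design of the privacy noise for a $\chi^2$ detector is studied in \cite{Wang}. In statistics, the loss of power caused by additional variates is classical for $\chi^2$ and Hotelling tests \cite{DGP}. These works analyze a given test. Tests with convex acceptance regions are admissible \cite{Birnbaum,Stein}, so a $\chi^2$ test that ignores some coordinates cannot be improved uniformly. This fact does not quantify reversals, and it does not describe the best rules that avoid them.

The question of whether more data can hurt has also been studied for learning rules \cite{LV} and for non-Bayesian decision rules \cite{IR}. In classification, any learner can be made monotone at an asymptotically negligible cost \cite{BDKMMS}. The cost that we find does not vanish. It resembles the cost of adaptation in testing \cite{Spokoiny}, although our detector knows the mechanism in use. Our main theorem has the form of Le Cam's theorem on superefficiency \cite{LeCam}, in which a bound can be beaten only on a null set.

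We use the complete class theorem of Birnbaum \cite{Birnbaum,MT} and the power envelope for spiked matrices of Johnstone and Onatski \cite{JO}. We also use the stochastic monotonicity of noncentral Wishart eigenvalues. It was conjectured in \cite{PO}, obtained for real square matrices in \cite{BKMS} by a coupling of \'Sniady \cite{Sniady}, and proved in general in \cite{Wishart}.

\noindent\textbf{Contributions:} We work in the model of \cite{KAP}, under two rank conditions, and let one neighbor vary its mechanism. Suppose that this neighbor shares $q$ of its $m$ useful channels over a horizon $T$, and that $d$ further residuals are available without its help. First, we characterize the high-privacy performance of detectors without reversals. For almost every shared subspace, it is that of a test for a rank-$q$ signal in an $m\times T$ noise matrix, with the $d$ residuals appended (Theorem \ref{thm:main}). This holds for all finite $m$ and $T$ and for arbitrary detectors. Second, we quantify the loss. In the same regime, such detectors need an SNR at least of order $\sqrt{mT}$, whereas the $\chi^2$ test needs order $\sqrt{d+qT}$. Keeping the $\chi^2$ performance on a non-null set of subspaces forces a reversal whenever $1\le q<m$ (Corollary \ref{cor:price}). For $q=1$, $d=0$ and large systems, we give the optimum in closed form. Third, we prove bounds at each fixed noise level, and for sets of subspaces that are finite or of lower dimension.

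\noindent\textbf{Mathematical notation:} $|\cdot|$ is the Euclidean or Frobenius norm, $\|\cdot\|$ is the spectral norm, and $(\cdot)^+$ is the pseudo-inverse. Matrix inequalities are in the semidefinite order. $\Pi_{\mc V}$ is the orthogonal projector on $\mc V$. $\Gs$ denotes a vector or matrix of independent standard Gaussians, independent of all else. $\Gr(r,p)$ is the set of $r$-dimensional subspaces of $\real^p$, with its rotation-invariant probability measure. Tests may be randomized. The false alarm probability $\alpha\in(0,1)$ is fixed. $P_D(\nu,\lambda)$ is the power of the size-$\alpha$ $\chi^2$ test with $\nu$ degrees of freedom at noncentrality $\lambda$, and $\Phi$ is the standard Gaussian distribution function.

\section{Problem Formulation}
There are $N\ge 2$ subsystems, and we consider attack detection by Subsystem $1$. Following \cite{KAP},
\begin{align*}
x_1(k+1)&=A_1x_1(k)+B_1x_{-1}(k)+a(k)+w_1(k),\\
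y_i(k)&=C_ix_i(k)+v_i(k), && i=1,\dots,N,\\
\tilde y_j(k)&=S_jy_j(k)+\tilde r_j(k), && j=2,\dots,N.
\end{align*}
Here $x_{-1}$ stacks the states of the other subsystems and $a$ is the attack. The last equation is the privacy mechanism of Subsystem $j$, with $S_j$ of full row rank. The initial state $x_1(0)$ and the white noises are independent, centered and Gaussian, and each $v_i(k)$ has positive definite covariance. The monitor observes $y_1(1),\dots,y_1(T)$ and $\tilde y_j(0),\dots,\tilde y_j(T-1)$. We write $x$ and $a$ for the sequences $x_{-1}(k)$ and $a(k)$, $0\le k<T$. The following assumptions hold throughout.

\smallskip
\noindent\emph{Assumption 1:} The monitor knows the matrices and covariances above. As in \cite{KAP}, $x$ and $a$ are treated as unknown, unconstrained, deterministic vectors.

\noindent\emph{Assumption 2:} Every $C_i$ has full row rank, and $\Rank(C_1B_1)=\Rank(B_1)$.

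\smallskip
The second rank condition is the usual matching condition for unknown-input observers. Both conditions hold when all states are measured.

Subsystem $2$ varies its mechanism, and the other mechanisms are fixed. Let $y_2(k)\in\real^p$, write $S=S_2$, and let $\Sigma_v$ and $\Sigma_r\ge0$ be the covariances of $v_2(k)$ and $\tilde r_2(k)$. We describe the mechanism by
\begin{align*}
K=S^\trans(S\Sigma_vS^\trans+\Sigma_r)^{-1}S .
\end{align*}
An invertible change of coordinates of the message makes $S\Sigma_vS^\trans+\Sigma_r=I$, so that $K=S^\trans S$. Hence $K$ determines the mechanism up to such a change, and it ranges over all matrices $0\le K\le\Sigma_v^{-1}$. In these coordinates, $K\le K'$ if and only if $S=PS'$ with $\|P\|\le1$. This means that the message of $K$ can be produced from that of $K'$ by a linear map and additional noise. It is equivalent to $K$ being more private than $K'$ in the sense of \cite[Definition 1]{KAP}. We call $\mc S=\Img K$, the row space of $S$, the \emph{selection} of the mechanism.

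The processed measurements of \cite{KAP} are the linear statistics of the data whose law does not depend on $x$. The SNR $\lambda_K(a)$ is the squared Mahalanobis norm of their mean. It is nondecreasing in $K$ \cite[Theorem 5.1]{KAP}.

\begin{definition}\textbf{(Detector and reversal)}
A detector assigns to each mechanism $K$ a test of the data, whose alarm probability $\beta_K(x,a)$ satisfies $\beta_K(x,0)\le\alpha$ for all $x$. Its reversal is
\begin{align*}
\Delta=\sup\{\beta_K(x,a)-\beta_{K'}(x,a):\ K\le K',\ x,\ a\}\ \ge0 .
\end{align*}
The detector is monotone if $\Delta=0$.
\end{definition}

The test may depend on $K$ in any way. In particular, the definition covers every observer-based or recursive scheme that reaches a decision by time $T$.

\begin{definition}\textbf{(Guarantee)}
For $\lambda>0$, the guarantee of a detector at a mechanism $K$, and its high-privacy guarantee at a selection $\mc S$, are
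\begin{align*}
\Gamma(K,\lambda)=\inf\{\beta_K(x,a):\ \lambda_K(a)\ge\lambda\},\qquad
\Gamma_0(\mc S,\lambda)=\liminf_{K\to0,\ \Img K=\mc S}\Gamma(K,\lambda).
\end{align*}
\end{definition}

An upper bound on $\Gamma_0(\mc S,\lambda)$ also bounds any guarantee that is valid for all noise covariances with selection $\mc S$. Our goal is to find the guarantees that are compatible with monotonicity.

\section{Local attack detection}
In this section, we put the data in a canonical form and introduce the testing problem that describes monotone detectors.

\subsection{Measurement processing}
Let $W=[C_2x_2(0)\ \cdots\ C_2x_2(T-1)]\in\real^{p\times T}$. The message of Subsystem $2$ is equivalent to
\begin{align*}
Y=K^{1/2}W+\Gs ,
\end{align*}
where the components in $\Null K$ are noise generated by the monitor. We stack and whiten all other data to get
\begin{align*}
y_0=Gx+G_aa+\Gs .
\end{align*}
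Let $\mc X_0=\{\xi: B_1\xi=0,\ S_jC_j\xi_j=0\text{ for }j\ge3\}$. By Assumption 2 and induction on $k$, we have $Gx=0$ if and only if $x_{-1}(k)\in\mc X_0$ for all $k$. Define
\begin{align*}
\mc L=\{\ell\in\real^p:\ \ell^\trans C_2\xi_2=0\text{ for all }\xi\in\mc X_0\},\qquad m=\dim\mc L,\qquad d=\dim\Null G^\trans .
\end{align*}
The \emph{useful channels} $\mc L$ are the outputs of Subsystem $2$ that the monitor can check against its other data. A selection contains $q(\mc S)=\dim(\mc S\cap\mc L)$ of them. For example, if $N=2$ and $C_1,C_2$ are identities, then $m=\Rank B_1$ and $d=T(\dim x_1-m)$.

Let $L$ and $Q$ have orthonormal columns spanning $\mc L$ and $\Null G^\trans$. Put $z=Q^\trans y_0$, and let $\hat X$ be the value of $L^\trans W$ computed from the estimate $G^+y_0$ of $x$. Since $G^+Gx-x\in\Null G$,
\begin{align*}
z=b+\Gs\in\real^d,\qquad \hat X=L^\trans W+\Xi+E\in\real^{m\times T}.
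\end{align*}
Here $(b,\Xi)$ is a linear function of $a$, and $E$ is centered Gaussian and independent of $z$. Let $\Omega$ be the covariance of the stacked columns of $E$, and let $\kappa=\|\Omega\|$. None of these objects depends on $K$.

\begin{lemma}\label{lem:canon}\textbf{(Processed measurements)}
Let $q=q(\Img K)$. There is $U\in\real^{m\times q}$ such that the processed measurements are spanned by the $d+qT$ entries of $z$ and
\begin{align*}
Z_K=U^\trans(\Xi+E)+\Gs .
\end{align*}
The matrix $J(K)=UU^\trans$ satisfies
\begin{align}\label{eq:J}
u^\trans J(K)u=\min\{w^\trans Kw:\ L^\trans w=u\}.
\end{align}
Thus $J$ is nondecreasing and $\|J(K)\|\le\|K\|$. With $e_K(a)=|b|^2+\Tr(\Xi^\trans J(K)\Xi)$,
\begin{align}\label{eq:snr}
\frac{e_K(a)}{1+\kappa\|K\|}\le\lambda_K(a)\le e_K(a).
\end{align}
\end{lemma}
\begin{proof}
Let the columns of $H$ be an orthonormal basis of the $q$-dimensional space $\{f\in\Img K: K^{1/2}f\in\mc L\}$. Write $K^{1/2}H=LU$ and set $Z_K=U^\trans\hat X-H^\trans Y$, which has the stated form. Suppose that the mean of a statistic $f^\trans y_0+\sum_kf_k^\trans Y_k$, with $f_k\in\Img K$, does not depend on $x$. Taking $x\in\Null G$ shows that $f_k\in\Img H$. Adding a combination of the entries of $Z_K$ then leaves a statistic of $y_0$ whose mean does not depend on $x$. Such a statistic is a function of $z$.

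The minimum in \eqref{eq:J} is the squared distance from $K^{1/2}Lu$ to $K^{1/2}\mc L^\perp$. The orthogonal complement of this subspace in $\Img K$ is $\Img H$, so the minimum equals $|H^\trans K^{1/2}Lu|^2=|U^\trans u|^2$. Finally, the covariance of $Z_K$ lies between $I$ and $(1+\kappa\|K\|)I$, which gives \eqref{eq:snr}.
\end{proof}

The $\chi^2$ detector of \cite{KAP} therefore has $\Gamma(K,\lambda)=P_D(d+qT,\lambda)$. Our upper bounds use attacks that hide the motion of Subsystem $2$ from the local sensors.

\begin{lemma}\label{lem:mask}\textbf{(Masking attacks)}
For every $b\in\real^d$ and $W\in\real^{p\times T}$ there is a pair $(x,a)$, linear in $(b,W)$, that produces this $W$ and gives $y_0$ the mean $Qb$. Its attack has parameters $b$ and $\Xi=-L^\trans W$.
\end{lemma}
\begin{proof}
The matrices $C_2$ and $S_jC_j$ have full row rank, so we can choose $x$ to prescribe $W$ and the means of the other messages. The map from $a$ to the mean of the local measurements is block triangular with diagonal blocks $C_1$, so it is onto. Hence any mean of $y_0$ can be produced. If this mean is $Qb$, then $z$ has mean $b$, and $\hat X$ has mean zero because $G^+Q=0$.
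\end{proof}

\subsection{Blind tests}
\begin{definition}\textbf{(Blind test)}
A blind test $\psi$ is a test of the observation $(b+\Gs,\Theta+\Gs)\in\real^d\times\real^{m\times T}$ whose power $\pi_\psi(b,\Theta)$ satisfies $\pi_\psi(0,0)\le\alpha$. For $1\le q\le m$ and $\lambda>0$, let
\begin{align*}
g_\psi(q,\lambda)=\inf\{\pi_\psi(b,\Theta):\ \Rank\Theta\le q,\ |b|^2+|\Theta|^2\ge\lambda\},\qquad P_B(q,\lambda)=\max_\psi g_\psi(q,\lambda).
\end{align*}
\end{definition}

A blind test sees $m$ channels. Only $q$ combinations of them can carry a signal, and it does not know which. The maximum is attained by Lemma \ref{lem:classical}(a). Since $\pi_\psi$ is $1$-Lipschitz, rescaling $(b,\Theta)$ shows that $g_\psi$ is continuous in $\lambda$. The problem is invariant under the group $O(d)\times O(m)\times O(T)$, which rotates the vector and the two sides of the matrix.

\begin{lemma}\label{lem:spectral}\textbf{(Reduction to monotone spectral tests)}
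Let $\psi$ be a blind test and let $\bar\pi$ be the average of $\pi_\psi$ over the group. There is a blind test $\psi^*$ with $\pi_{\psi^*}\ge\bar\pi$ whose power is a nondecreasing function of $|b|$ and the singular values of $\Theta$. In particular, $g_{\psi^*}\ge g_\psi$.
\end{lemma}
\begin{proof}
The blind tests with power at least $\bar\pi$ everywhere form a convex invariant set, which contains the group average of $\psi$. Over this set, maximize the average power under the standard Gaussian prior on $(b,\Theta)$. A maximizer exists by Lemma \ref{lem:classical}(a).

By Lemma \ref{lem:classical}(b), each maximizer is dominated by a test with a closed convex acceptance region. The two power functions are continuous and have the same average, so they are equal. By completeness of the Gaussian family, the two tests agree almost everywhere. Thus all maximizers are indicators. They form a convex set, so the maximizer $\psi^*$ is unique almost everywhere. Its acceptance region is therefore invariant up to null sets. Being closed, convex and of positive measure, the region is exactly invariant.

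The region is unchanged when we flip the sign of the vector, or of any term in a singular value decomposition of the matrix. By convexity, an accepted point stays accepted when the norm of the vector or any singular value is reduced. Hence $\psi^*$ is a nondecreasing function of these quantities. Lemma \ref{lem:wishart}, applied to the vector and to the matrix, gives the same property for its power.
\end{proof}

\begin{lemma}\label{lem:value}\textbf{(Performance of blind tests)}
Let $1\le q<m$ and $\lambda>0$. Then
\begin{align}\label{eq:sandwich}
P_D(d+mT,\lambda)\le P_B(q,\lambda)<P_D(d+qT,\lambda),
\end{align}
with equality on the left if $q\ge T$. If $h=\lambda/\sqrt{mT}\le3/4$, then $P_B(q,\lambda)\le\alpha+h\sqrt\alpha$.
\end{lemma}
\begin{proof}
Consider the uniform prior on the sphere of squared radius $\lambda$ in a subspace. By the Neyman--Pearson lemma, the $\chi^2$ test on that subspace is most powerful against this prior, and it is unique almost everywhere. The $\chi^2$ test on all $d+mT$ coordinates gives the left inequality. If $q\ge T$, the rank constraint is void, so this test is optimal.

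Suppose that $g_\psi(q,\lambda)\ge P_D(d+qT,\lambda)$. For each $q$-dimensional $\mc V\subset\real^m$, the test $\psi$ must then equal the $\chi^2$ test on $\{(b,\Theta):\Img\Theta\subseteq\mc V\}$ almost everywhere. These tests differ for different $\mc V$, a contradiction. The last claim follows from Lemma \ref{lem:second} with $b=0$.
\end{proof}

\section{Comparison of privacy mechanisms}
A mechanism that shares every output is less private than mechanisms with every possible selection. If the reversal is small, its test has to do the work of all of their tests. In this section, we make this precise and show that the comparison can be localized.

Fix a mechanism $K'>0$, and let $R\in\real^{p\times m}$ have orthonormal columns spanning $K'^{-1/2}\mc L$. For a selection $\mc S$, put $\mc W=K'^{-1/2}\mc S$ and
\begin{align*}
K_{\mc S}=K'^{1/2}\Pi_{\mc W}K'^{1/2},\qquad \mc V_{\mc S}=\{u\in\real^m:\ Ru\in\mc W\}.
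\end{align*}
Then $K_{\mc S}\le K'$, $\Img K_{\mc S}=\mc S$ and $\dim\mc V_{\mc S}=q(\mc S)$.

\begin{lemma}\label{lem:transfer}\textbf{(Transfer to a blind test)}
For every detector and every such $(K',R)$ there is a blind test $\psi$ such that, for all $\mc S$, $\lambda$, $b$ and $\Theta$,
\begin{align*}
|b|^2+|\Pi_{\mc V_{\mc S}}\Theta|^2\ge(1+\kappa\|K'\|)\lambda\quad\Longrightarrow\quad\pi_\psi(b,\Theta)\ge\Gamma(K_{\mc S},\lambda)-\Delta .
\end{align*}
\end{lemma}
\begin{proof}
Let $(x,a)$ be the pair of Lemma \ref{lem:mask} for $b$ and $W=K'^{-1/2}R\Theta$. Under $K'$, the data are $y_0=Qb+\Gs$ and $Y=R\Theta+\Gs$. They consist of a blind observation and independent noise. Hence the test at $K'$ defines a blind test with $\pi_\psi(b,\Theta)=\beta_{K'}(x,a)$.

Let $\Theta_k$ and $W_k$ be the $k$-th columns. The columns of $K'^{1/2}R$ lie in $\mc L$, so $L^\trans w=L^\trans W_k$ implies $R^\trans K'^{1/2}w=\Theta_k$. Since $\Pi_{\mc W}\ge R\,\Pi_{\mc V_{\mc S}}R^\trans$, every such $w$ satisfies $w^\trans K_{\mc S}w\ge|\Pi_{\mc V_{\mc S}}\Theta_k|^2$. By \eqref{eq:J} and \eqref{eq:snr}, $\lambda_{K_{\mc S}}(a)\ge\lambda$. Therefore $\beta_{K'}(x,a)\ge\beta_{K_{\mc S}}(x,a)-\Delta\ge\Gamma(K_{\mc S},\lambda)-\Delta$.
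\end{proof}

From now on, $1\le q<m$ and $r=p-m+q$. Almost every $\mc S\in\Gr(r,p)$ satisfies $\mc S+\mc L=\real^p$, and hence $q(\mc S)=q$. The next lemma shows that a very anisotropic $K'$ spreads any set of selections of positive measure over all of $\Gr(r,p)$.

\begin{lemma}\label{lem:magnify}\textbf{(Magnification)}
Suppose that the closure of $\mc A\subseteq\Gr(r,p)$ has positive measure. There is an orthogonal matrix $\left[\begin{smallmatrix}S_0\\ S_\perp\end{smallmatrix}\right]$, with $S_0\in\real^{r\times p}$ and $\Img S_0^\trans+\mc L=\real^p$, such that the following hold as $\epsilon\to0$.

\noindent (a) Every $F\in\real^{r\times(p-r)}$ is a limit of matrices $F_\epsilon$ for which the row space of $S_0+\epsilon F_\epsilon S_\perp$ belongs to $\mc A$.

\noindent (b) Let $D_\epsilon=S_0^\trans S_0+\epsilon S_\perp^\trans S_\perp$. Every $\mc W\in\Gr(r,p)$ is a limit of subspaces $\mc W_\epsilon$ with $D_\epsilon\mc W_\epsilon\in\mc A$.
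\end{lemma}
\begin{proof}
Let $\Img S_0^\trans$ be a Lebesgue density point of the closure of $\mc A$ whose sum with $\mc L$ is $\real^p$. Use the chart that maps $F$ to the row space of $S_0+FS_\perp$. If (a) fails, there is an open ball $\mc B$ such that $\epsilon\mc B$ misses $\mc A$, and hence its closure, along a sequence $\epsilon\to0$. This contradicts density at the origin. In the same chart, $D_\epsilon$ acts as $F\mapsto\epsilon F$. The chart is dense in $\Gr(r,p)$, so (b) follows from (a).
\end{proof}

\section{Detection performance vs monotonicity trade-off}
We now show that monotone detectors and blind tests have the same guarantees.

\begin{theorem}\label{thm:main}\textbf{(Equivalence of monotone detectors and blind tests)}
Let Assumptions 1 and 2 hold, let $1\le q<m$ and let $r=p-m+q$.

\noindent (i) For every detector and almost every $\mc S\in\Gr(r,p)$, there is a blind test $\psi$ such that
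\begin{align*}
\Gamma_0(\mc S,\lambda)\le g_\psi(q,\lambda)+\Delta\qquad\text{for all }\lambda>0 .
\end{align*}
(ii) For every blind test $\psi$, there is a monotone detector such that
\begin{align}\label{eq:achieve}
\Gamma(K,\lambda)\ge g_\psi\Big(q(\Img K),\ \frac{\lambda}{1+\kappa\|K\|}\Big)
\end{align}
for all $\lambda>0$ and all $K$ with $q(\Img K)\ge1$. In particular, $\Gamma_0(\mc S,\lambda)\ge g_\psi(q,\lambda)$ whenever $q(\mc S)=q$. If $\Omega=I_T\otimes\Omega_0$ for some $\Omega_0$, the factor $1+\kappa\|K\|$ can be omitted.
\end{theorem}
\begin{proof}
(i) Call a \emph{specification} a finite list of rational numbers $s=(\eta;\lambda_1,c_1,\dots,\lambda_n,c_n)$ with $0<\eta\le1/\|\Sigma_v\|$ and $\lambda_i>0$. Define
\begin{align*}
\mc A_s=\{\mc S\in\Gr(r,p):\ \Gamma(K,\lambda_i)\ge c_i\text{ for all $i$ and all $K$ with }\Img K=\mc S,\ \|K\|\le\eta\}.
\end{align*}
We claim that, if the closure of $\mc A_s$ has positive measure, then some blind test $\psi$ satisfies
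\begin{align}\label{eq:claim}
g_\psi\big(q,(1+\kappa\eta)\lambda_i\big)\ge c_i-\Delta,\qquad i=1,\dots,n .
\end{align}

Apply Lemma \ref{lem:magnify} to $\mc A_s$. For $0<\epsilon\le1$, the matrix $K'_\epsilon=\eta D_\epsilon^2$ is a mechanism of norm $\eta$. Choose $R_\epsilon$ for it, and let $\psi_\epsilon$ be the test of Lemma \ref{lem:transfer}. Along a sequence $\epsilon\to0$, we have $R_\epsilon\to R$, and $\pi_{\psi_\epsilon}\to\pi_\psi$ pointwise for a blind test $\psi$.

Fix $i$ and $(b,\Theta)$ with $\Rank\Theta\le q$ and $|b|^2+|\Theta|^2>(1+\kappa\eta)\lambda_i$. Choose a $q$-dimensional subspace $\mc V\supseteq\Img\Theta$ and put
\begin{align}\label{eq:W}
\mc W=R\mc V\oplus(\Img R)^\perp\in\Gr(r,p).
\end{align}
By Lemma \ref{lem:magnify}(b), there are $\mc W_\epsilon\to\mc W$ with $\mc S_\epsilon=D_\epsilon\mc W_\epsilon\in\mc A_s$. The subspace $\mc V_{\mc S_\epsilon}$ is the kernel of $(I-\Pi_{\mc W_\epsilon})R_\epsilon$. This matrix has rank at most $p-r=m-q$. It converges to $(I-\Pi_{\mc W})R$, which has rank $m-q$ and kernel $\mc V$. The rank is thus eventually constant, so $\mc V_{\mc S_\epsilon}\to\mc V$ and $|\Pi_{\mc V_{\mc S_\epsilon}}\Theta|\to|\Theta|$. For small $\epsilon$, Lemma \ref{lem:transfer} and $\|K_{\mc S_\epsilon}\|\le\eta$ give $\pi_{\psi_\epsilon}(b,\Theta)\ge c_i-\Delta$. Hence $\pi_\psi(b,\Theta)\ge c_i-\Delta$, and \eqref{eq:claim} follows by continuity of $\pi_\psi$.

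There are countably many specifications. Discard the union of the sets $\mc A_s$ whose closure is null, and let $\mc S$ be any remaining selection. Enumerate the rational pairs $(\lambda_i,c_i)$ with $\lambda_i>0$ and $c_i<\Gamma_0(\mc S,\lambda_i)$. For each $n$, the first $n$ pairs and some $\eta_n\le1/n$ form a specification $s$ with $\mc S\in\mc A_s$. The claim provides a test $\psi_n$. Let $\psi$ be a limit of a subsequence, as in Lemma \ref{lem:classical}(a). Then $g_\psi(q,\lambda_i)\ge c_i-\Delta$ for all $i$, which proves (i) for rational $\lambda$. Since $\Gamma_0$ is nondecreasing and $g_\psi$ is continuous in $\lambda$, approximation from above gives (i) for all $\lambda$.

(ii) Take $\psi^*$ from Lemma \ref{lem:spectral}, and fix $\Omega_0\ge0$ with $\Omega\le I_T\otimes\Omega_0$. Given $K$, let $D=I+U^\trans\Omega_0U$. The covariance of $Z_K$ is at most $I_T\otimes D$. The monitor adds independent Gaussian noise to make it exactly $I_T\otimes D$, multiplies by $D^{-1/2}$, and appends rows of standard noise until there are $m$ rows. The result is
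\begin{align*}
\Theta_K+\Gs,\qquad \Theta_K=\begin{bmatrix}D^{-1/2}U^\trans\Xi\\0\end{bmatrix}.
\end{align*}
It applies $\psi^*$ to $z$ and this matrix. Thus $\beta_K(x,a)=\pi_{\psi^*}(b,\Theta_K)$, which is at most $\alpha$ when $a=0$.

We have $\Theta_K^\trans\Theta_K=\Xi^\trans UD^{-1}U^\trans\Xi$. By least squares,
\begin{align*}
u^\trans UD^{-1}U^\trans u=\min_{f}\Big\{|f|^2+(u-\Omega_0^{1/2}f)^\trans J(K)(u-\Omega_0^{1/2}f)\Big\}.
\end{align*}
The right side is nondecreasing in $K$, and therefore so is every singular value of $\Theta_K$. Since $b$ does not depend on $K$, Lemma \ref{lem:spectral} shows that the detector is monotone.

Finally, $\Rank\Theta_K\le q(\Img K)$. The choice $\Omega_0=\kappa I$ gives $D\le(1+\kappa\|K\|)I$, so $|b|^2+|\Theta_K|^2\ge\lambda_K(a)/(1+\kappa\|K\|)$ by \eqref{eq:snr}. This proves \eqref{eq:achieve}. If $\Omega=I_T\otimes\Omega_0$, the first step adds no noise and $|b|^2+|\Theta_K|^2=\lambda_K(a)$.
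\end{proof}

The monitor always knows the selection. Theorem \ref{thm:main} says that, in the high-privacy limit and outside a null set, a monotone detector can make no use of this knowledge beyond the number $q$.

\begin{remark}\label{rem:pad}\textbf{(Padded $\chi^2$ detector)}
A simple monotone detector adds an independent $\chi^2$ variable with $(m-q(\Img K))T$ degrees of freedom to the statistic of \cite{KAP}, and always uses the threshold for $d+mT$ degrees of freedom. Its alarm probability is $P_D(d+mT,\lambda_K(a))$ at every mechanism.
\end{remark}

\begin{corollary}\label{cor:price}\textbf{(Price of monotonicity and size of the reversal)}
Consider the setting of Theorem \ref{thm:main}.

\noindent (a) For each $\lambda>0$, the largest high-privacy guarantee that a monotone detector can provide on a non-null subset of $\Gr(r,p)$ is $P_B(q,\lambda)$. If $q\ge T$ or $\Omega=I_T\otimes\Omega_0$, this guarantee can be provided for all noise covariances at once.

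\noindent (b) If a detector has $\Gamma_0(\mc S,\cdot)\ge P_D(d+qT,\cdot)$ on a non-null subset of $\Gr(r,p)$, then
\begin{align*}
\Delta\ \ge\ \sup_{\lambda>0}\big[P_D(d+qT,\lambda)-P_B(q,\lambda)\big]\ >\ 0 .
\end{align*}
The supremum tends to $1-\alpha$ as $(d+qT)/(mT)\to0$.
\end{corollary}
\begin{proof}
Everything except the limit follows from Theorem \ref{thm:main}, Lemma \ref{lem:value} and Remark \ref{rem:pad}. For the limit, take $\lambda=((d+qT)\,mT)^{1/4}$. Then $\lambda/\sqrt{mT}\to0$, so $P_B\to\alpha$ by Lemma \ref{lem:value}. Also $\lambda/\sqrt{d+qT}\to\infty$, so $P_D\to1$ by Chebyshev's inequality. The supremum never exceeds $1-\alpha$, because $P_B\ge\alpha$.
\end{proof}

Part (b) answers the question of \cite{KAP}. No other test or observer can remove the reversal and keep the guarantee of the $\chi^2$ detector. For large systems that share one useful channel, the best monotone guarantee has a closed form.

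\begin{corollary}\label{cor:bbp}\textbf{(Large systems)}
Let $d=0$ and $q=1$. Let $m,T\to\infty$ with $m/T\to\gamma\in(0,1)$, and let $\lambda=h\sqrt{mT}$ with $h>0$ fixed. Then
\begin{align}\label{eq:bbp}
P_B(1,\lambda)\ \longrightarrow\ \begin{cases}\Phi\Big(\sqrt{-\tfrac12\log(1-h^2)}-\Phi^{-1}(1-\alpha)\Big), & h<1,\\[2pt] 1, & h\ge1.\end{cases}
\end{align}
\end{corollary}
\begin{proof}
The group acts transitively on rank-one matrices of a given norm. By Lemma \ref{lem:spectral}, $P_B(1,\lambda)$ is therefore the largest power of a level-$\alpha$ test, based on the singular values, against a rank-one mean of squared norm $\lambda$. For $\lambda=Th\sqrt\gamma$ and $h<1$, this power converges to the stated limit \cite[Theorem 13, case REG$_0$]{JO}. The limit is continuous in $h$ and tends to $1$ as $h\uparrow1$. Monotonicity of $P_B$ in $\lambda$ completes the proof.
\end{proof}

\subsection{Privacy with a fixed noise level}
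The loss is not confined to the limit of large noise. Let $K(\mc S,\sigma)$ be the mechanism whose matrix $S$ has orthonormal rows spanning $\mc S$, with $\Sigma_r=\sigma^2I$.

\begin{theorem}\label{thm:fixed}\textbf{(Bound at a fixed noise level)}
In the setting of Theorem \ref{thm:main}, fix $\sigma>0$ and let $\rho=\sigma^2/(\sigma^2+\kappa+\|\Sigma_v\|)$. For every detector and almost every $\mc S\in\Gr(r,p)$,
\begin{align*}
\Gamma(K(\mc S,\sigma),\lambda)\le\alpha+h\sqrt\alpha+\Delta\qquad\text{whenever}\qquad h=\frac{\lambda}{\rho\sqrt{(m-q)T}}<\frac34 .
\end{align*}
\end{theorem}
\begin{proof}
Fix rational $\lambda$ and $c$ with $h<3/4$, and suppose that the closure of $\mc A=\{\mc S:\Gamma(K(\mc S,\sigma),\lambda)\ge c\}$ has positive measure. By countability and monotonicity in $\lambda$, it suffices to show that $c\le\alpha+h\sqrt\alpha+\Delta$. Take $S_0$ and $S_\perp$ from Lemma \ref{lem:magnify}, and fix $\mu$ with $\lambda/\rho<\mu\le\frac34\sqrt{(m-q)T}$.

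Let $K'_\epsilon$ share $S_0y_2$ without added noise, and $\epsilon S_\perp y_2$ with added noise of covariance $\sigma^2I$. For $\Theta\in\real^{(m-q)\times T}$, use the pair of Lemma \ref{lem:mask} with $b=0$ and $W=(\sigma/\epsilon)S_\perp^\trans\Theta$. Under $K'_\epsilon$, the data can be generated from $\Theta+\Gs$ and independent noise. By Lemma \ref{lem:second}, there are unit vectors $u_\epsilon,t_\epsilon$ such that the pair $(x,a)$ for $\Theta=\sqrt\mu\,u_\epsilon t_\epsilon^\trans$ satisfies
\begin{align}\label{eq:low}
\beta_{K'_\epsilon}(x,a)\le\alpha+\mu\sqrt\alpha/\sqrt{(m-q)T}.
\end{align}
Pass to a sequence $\epsilon\to0$ along which $u_\epsilon\to u$.

Choose a unit vector $f$ with $S_0^\trans f\in\mc L$, and $\delta\in(0,1)$ with $\rho\mu\delta^2>\lambda$. By Lemma \ref{lem:magnify}(a), there are $F_\epsilon\to\delta fu^\trans$ such that $S_\epsilon=S_0+\epsilon F_\epsilon S_\perp$ has row space $\mc S_\epsilon\in\mc A$. The mechanism $K_\epsilon=K(\mc S_\epsilon,\sigma)$ can be written with matrix $S_\epsilon$ and added noise covariance $\sigma^2S_\epsilon S_\epsilon^\trans\ge\sigma^2I$. Applying $[\,I\ \ F_\epsilon\,]$ to the message of $K'_\epsilon$ gives $S_\epsilon y_2$ with added noise covariance $\sigma^2F_\epsilon F_\epsilon^\trans$, which is eventually at most $\sigma^2I$. Thus $K_\epsilon\le K'_\epsilon$ for small $\epsilon$.

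The matrix $(I-LL^\trans)S_\epsilon^\trans$ has constant rank $p-m$ near $\epsilon=0$. Hence there are $f_\epsilon\to f$ with $\ell_\epsilon=S_\epsilon^\trans f_\epsilon\in\mc L$, and $|\ell_\epsilon|\to1$. Let $\tilde Y\in\real^{r\times T}$ be the message of $K_\epsilon$. The statistic $(\ell_\epsilon^\trans L\hat X-f_\epsilon^\trans\tilde Y)t_\epsilon$ is a processed measurement. Its mean is $-\sigma\sqrt\mu\,f_\epsilon^\trans F_\epsilon u_\epsilon$, and its variance is at most $|\ell_\epsilon|^2(\kappa+\|\Sigma_v\|+\sigma^2)$. Therefore $\liminf\lambda_{K_\epsilon}(a)\ge\rho\mu\delta^2>\lambda$, and $\beta_{K_\epsilon}(x,a)\ge c$ for small $\epsilon$. So $c-\Delta$ is at most the right side of \eqref{eq:low}. Let $\mu\downarrow\lambda/\rho$.
\end{proof}

\subsection{Privacy with fewer selections}
A monotone detector can do better on a small set of selections that is fixed in advance. For a subspace $\mc U\subseteq\real^p$, let $K_{|\mc U}$ be the largest matrix between $0$ and $K$ with image in $\mc U$. This is the shorted operator \cite{Anderson}. It is nondecreasing in $K$, and it equals $K$ if $\Img K\subseteq\mc U$. The monitor can simulate $K_{|\mc U}$ and pad the $\chi^2$ statistic to $d+q(\mc U)T$ degrees of freedom. This detector is monotone, and it coincides with the $\chi^2$ detector at the selection $\mc U$. So the null set in Theorem \ref{thm:main}(i) cannot be removed. When the selections are lines, the dimension of a set limits the guarantee that it can have.

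\begin{theorem}\label{thm:dim}\textbf{(Dimension of the exceptional set)}
Let $m=p$, $q=1$ and $2\le k<m$. Let $P_B^{(k)}(\lambda)$ be the value $P_B(1,\lambda)$ with $m$ replaced by $k$. For every detector,
\begin{align*}
\Gamma_0(\mc S,\lambda)\le P_B^{(k)}(\lambda)+\Delta\qquad\text{for all }\lambda>0,
\end{align*}
except on a set of lines $\mc S$ of Hausdorff dimension at most $k-1$. For each $\lambda$, some monotone detector has $\Gamma_0(\mc S,\lambda)\ge P_B^{(k)}(\lambda)$ on a set of dimension $k-1$.
\end{theorem}
\begin{proof}
We follow the proof of Theorem \ref{thm:main}(i), now discarding the sets $\mc A_s$ whose closure has dimension at most $k-1$. It suffices to prove \eqref{eq:claim}, for a blind test with $k$ rows, when the closure has larger dimension.

After a permutation of coordinates, such a closure contains the lines spanned by $(1,\xi)$, where $\xi$ ranges over a compact subset of $\real^{m-1}$ of dimension greater than $k-1$. By the Marstrand--Mattila theorem \cite[Chapter 9]{Mattila}, almost every orthogonal projection of this set on a $(k-1)$-dimensional subspace has positive measure. Rotate so that $\xi=(\xi',\xi'')$ with $\xi'$ such a projection, and let $\xi'_0$ be a density point of the projected set. Define the invertible linear map
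\begin{align*}
M_\epsilon(t,\xi',\xi'')=\big(t,\ (\xi'-t\xi'_0)/\epsilon,\ \epsilon\xi''\big).
\end{align*}
As in Lemma \ref{lem:magnify}, every line in $\real^k\times\{0\}$ is a limit of lines $M_\epsilon\mc S_\epsilon$ with $\mc S_\epsilon\in\mc A_s$. Let $K'_\epsilon$ be the positive multiple of $(M_\epsilon^\trans M_\epsilon)^{-1}$ of norm $\eta$, and take the orthogonal matrix $R_\epsilon=(M_\epsilon^\trans M_\epsilon)^{1/2}M_\epsilon^{-1}$. Then $\mc V_{\mc S}=M_\epsilon\mc S$. By Lemma \ref{lem:transfer}, a limit of the tests $\psi_\epsilon$ has the power required in \eqref{eq:claim} whenever $\Theta$ is supported on the first $k$ rows. Filling the other rows with noise gives a blind test with $k$ rows.

For the last claim, fix a $k$-dimensional subspace $\mc U$. Apply the construction of Theorem \ref{thm:main}(ii) to $K_{|\mc U}$, padding to $k$ rows and using an optimal blind test with $k$ rows. The guarantee holds on all lines in $\mc U$.
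\end{proof}

We end with two cases not covered above: mechanisms without added noise, and finite sets of selections such as disjoint groups of useful sensors.

\begin{lemma}\label{lem:finite}\textbf{(Noiseless mechanisms and finite sets)}
The following hold for every detector and every $\lambda>0$.

\noindent (a) With the infimum over $\mc S\in\Gr(r,p)$ such that $q(\mc S)=q$,
\begin{align*}
\inf_{\mc S}\Gamma(K(\mc S,0),\lambda)\le P_B\big(q,(1+\kappa\|\Sigma_v^{-1}\|)\lambda\big)+\Delta .
\end{align*}
(b) If $\mc S_1\cap\mc L,\dots,\mc S_n\cap\mc L$ are linearly independent subspaces of dimension $q$, then
\begin{align*}
\min_i\Gamma_0(\mc S_i,\lambda)\le\alpha+\sqrt{\frac{\alpha}{n}\Big(e^{\lambda^2/(2qT)}-1\Big)}+\Delta .
\end{align*}
\end{lemma}
\begin{proof}
For (a), apply Lemma \ref{lem:transfer} with $K'=\Sigma_v^{-1}$. Then $K_{\mc S}=K(\mc S,0)$, and by \eqref{eq:W} every $q$-dimensional subspace of $\real^m$ occurs as $\mc V_{\mc S}$.

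For (b), choose $K'$ so that the subspaces $K'^{-1/2}(\mc S_i\cap\mc L)$, and hence the $\mc V_{\mc S_i}$, are mutually orthogonal. Let $\mu=(1+\kappa\|K'\|)\lambda$. Take $b=0$, draw $i$ uniformly, and draw $\Theta$ uniformly subject to $\Img\Theta\subseteq\mc V_{\mc S_i}$ and $|\Theta|^2=\mu$. For two independent draws, \eqref{eq:moments} gives $\mathbb E\,e^{\langle\Theta,\Theta'\rangle}-1\le(e^{\mu^2/(2qT)}-1)/n$. Combine Lemmas \ref{lem:transfer} and \ref{lem:second}, and scale $K'$ to zero.
\end{proof}

By (b), a monotone detector that serves $n$ such selections needs an SNR at least of order $\sqrt{qT\log n}$ in the high-privacy limit.

\section{Numerical Example}
Consider two subsystems with $100$ states each. Let $C_1=C_2=I$, let $B_1$ be invertible, and let $A_1$ be arbitrary. Then $p=m=100$ and $d=0$. Subsystem $2$ shares one combination of its outputs, so $q=1$. We take $T=400$, $\alpha=0.05$ and $\lambda=120$, which gives $\lambda/\sqrt{mT}=0.6$.

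The $\chi^2$ detector guarantees $P_D(400,120)\approx0.98$ at every noise level. By Theorem \ref{thm:main} and Lemma \ref{lem:value}, the high-privacy guarantee of any monotone detector is below $0.19$ for almost every shared combination. The large-system formula \eqref{eq:bbp} gives about $0.12$. At the finite noise level $\sigma^2=9(\kappa+\|\Sigma_v\|)$, Theorem \ref{thm:fixed} bounds the guarantee by $0.2$, again for almost every combination. Conversely, suppose that a detector keeps the $\chi^2$ guarantee on an open set of combinations, however small. Then there is an attack whose detection probability drops by more than $0.79$ when Subsystem $2$ shares more.

\section{Conclusion}
We considered all detectors for the interconnected system of \cite{KAP}, under Assumption 2 and with one neighbor varying its mechanism. Reversals can be eliminated by replacing the withheld measurements with noise and applying a spectral test. In the high-privacy limit, no monotone detector does better outside a null set of selections. A designer must therefore choose between the performance of the $\chi^2$ test and the assurance that more sharing never hurts.

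Three questions remain. For general dynamics, we have bounds but no exact optimum at a fixed noise level. When several neighbors vary their mechanisms, our upper bounds still apply to each neighbor with the others fixed, but the joint optimum is open. Finally, the attacks in our almost-everywhere results have moderate SNR and possibly large amplitude, and a known bound on the amplitude may lower the price of monotonicity.

\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}
\section*{APPENDIX}
The results collected here are known.

\begin{lemma}\label{lem:classical}
Consider tests of the observation $\theta+\Gs\in\real^n$.

\noindent (a) Every sequence of tests has a subsequence whose power functions converge pointwise to the power function of a test \cite[Theorem A.5.1]{LR}.

\noindent (b) For every test there is a test with a closed convex acceptance region that has the same power at $\theta=0$ and at least the same power at every $\theta$ \cite{Birnbaum,MT}.
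\end{lemma}

\begin{lemma}\label{lem:wishart}
Let $\varphi$ be a bounded measurable function of the ordered singular values of a real $m\times T$ matrix, nondecreasing in each of them. Then $\mathbb E\,\varphi(\Theta+\Gs)$ is a nondecreasing function of the singular values of $\Theta$ \cite{Wishart}.
\end{lemma}
\begin{proof}
We recall the coupling argument of \cite{Sniady}. By continuity, assume that the singular values of $\Theta$ are distinct and positive. The case $m=T$ is \cite[Theorem 2.4]{BKMS}. By transposition, let $m<T$. The singular values of a matrix Brownian motion started at $\Theta$ stay in the convex set $s_1>\dots>s_m>0$ and satisfy \cite{Bru89,Bru91}
\begin{align*}
ds_i=dB_i+\Big(\frac{T-m}{2s_i}+\sum_{j\ne i}\frac{s_i}{s_i^2-s_j^2}\Big)dt,
\end{align*}
with independent Brownian motions $B_i$. The drift is smooth on this set, and its Jacobian has nonnegative off-diagonal entries $2s_is_j/(s_i^2-s_j^2)^2$. Drive two solutions with the same $B_i$. Their difference solves a linear differential equation with a Metzler matrix, so ordered initial conditions remain ordered at time $1$.
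\end{proof}

\begin{lemma}\label{lem:second}
Let a test of $\theta+\Gs$ have power at most $\alpha$ at $\theta=0$. Its average power under a compactly supported prior is at most
\begin{align*}
\alpha+\sqrt{\alpha\big(\mathbb E\,e^{\langle\theta,\theta'\rangle}-1\big)},
\end{align*}
where $\theta,\theta'$ are independent draws. If $\theta\in\real^{n\times T}$ and $h=\mu/\sqrt{nT}\le3/4$, the power is at most $\alpha+h\sqrt\alpha$ at some rank-one $\theta$ with $|\theta|^2=\mu$.
\end{lemma}
\begin{proof}
The likelihood ratio of the mixture has null variance $\mathbb E\,e^{\langle\theta,\theta'\rangle}-1$, and the test has null variance at most $\alpha$. The first bound follows from the Cauchy--Schwarz inequality. A coordinate $\zeta$ of a uniform unit vector in $\real^\nu$ has vanishing odd moments and
\begin{align}\label{eq:moments}
\mathbb E\,\zeta^{2j}=\frac{(2j-1)!!}{\nu(\nu+2)\cdots(\nu+2j-2)}\le\frac{(2j-1)!!}{\nu^{j}} .
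\end{align}
For $\theta=\sqrt\mu\,ut^\trans$, with independent uniform unit vectors $u$ and $t$, this gives
\begin{align*}
\mathbb E\,e^{\langle\theta,\theta'\rangle}\le\sum_{j\ge0}\frac{((2j-1)!!)^2}{(2j)!}h^{2j}=(1-h^2)^{-1/2}\le1+h^2
\end{align*}
when $h\le3/4$.
\end{proof}

\end{document}
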